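\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Y}{\mathbb Y}
\newcommand{\F}{\mathcal F_c(\R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\HF}{\mathcal H_F}
\newcommand{\HS}{\mathcal H_S}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\Rf}{\mathsf R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\LIM}{LIM}

\title{Simplicial depth has no smooth monotone extension\\ to fuzzy sets in dimension two or more}
\author{Claude}
\date{Autonomous unpublished manuscript}

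\begin{document}
\maketitle

\begin{abstract}
Tukey depth and projection depth extend from points to fuzzy sets without losing their defining properties. The known adaptations of Liu's simplicial depth do not, and we prove that this is unavoidable. In dimension $p\ge2$, no translation invariant depth for fuzzy sets that is a smooth functional of the distribution can both reduce to simplicial depth on points and decrease along rays from the center of every continuous $F$-symmetric fuzzy random variable. This covers all bounded kernels in any number of observations, and it rules out arbitrarily accurate approximation too. The result is sharp. An extension with all the properties of a depth exists for $p=1$. In every dimension, we construct affine invariant depths of $U$-statistic type with all these properties once either agreement with simplicial depth is dropped or $F$-symmetry is replaced by functional symmetry.
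\end{abstract}

\section{Introduction}

Fuzzy data record each observation as a membership function from $\R^p$ to $[0,1]$ \cite{Zadeh}, a point being the simplest special case. Such data carry no natural order. Statistical depth supplies one, by scoring each element according to how central it is in a distribution. Since fuzzy data include multivariate data, a fuzzy version of a classical depth should give back that depth when the observations happen to be points.

The simplicial depth of Liu \cite{Liu} is the probability that a point is covered by the convex hull of $p+1$ observations. Its appeal has two sources. It is the mean of a bounded function of finitely many observations, so it is estimated by a $U$-statistic. And for symmetric distributions with a density it has the four properties that Zuo and Serfling \cite{ZS} later adopted as the definition of depth.
\begin{itemize}
\item[(M1)] It is unchanged by affine transformations.
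\item[(M2)] It is largest at the center of symmetry.
\item[(M3)] It decreases along the rays issuing from that center.
\item[(M4)] It tends to zero at infinity.
\end{itemize}

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT22} carried this list over to fuzzy sets, obtaining the notions of semilinear and geometric depth, together with a notion of symmetry called $F$-symmetry. They showed that Tukey depth \cite{GNT22} and projection depth \cite{GNT24} have fuzzy extensions satisfying the whole list. For simplicial depth they made three proposals \cite{GNT23}, all based on the band generated by the support functions of the observations (see also \cite{CLM,LPR}). The first reduces to Liu's depth on points, but its monotonicity was left unexamined. The other two are monotone, but they differ from Liu's depth when $p\ge2$ and do not vanish at infinity. One stated aim of \cite{GNT23} was to test whether the abstract definitions need adjusting. Its outcome leaves open whether a better choice of simplex would succeed, or whether the definitions and simplicial depth are incompatible.

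In this paper we show that they are incompatible exactly when $p\ge2$. No notion of a fuzzy simplex, no averaging over directions or levels and no increase in the number of observations can help. Indeed, the following three requirements on a translation invariant depth cannot hold together (Theorem \ref{main}):
\begin{itemize}
\item[(a)] it is a smooth functional of the distribution, as is the mean of any bounded kernel;
\item[(b)] it agrees with simplicial depth on points;
\item[(c)] it decreases along rays from the center of each continuous $F$-symmetric variable.
\end{itemize}
Any two of them can be met. We construct a semilinear and geometric depth of $U$-statistic type satisfying (a) and (c), which to our knowledge is the first. We construct another that satisfies (a) and (b) and has all the properties of a depth under the stronger, functional symmetry of \cite{GNT24}.

The known difficulties of depth in infinite dimension are of another kind: particular depths degenerate to zero or fail to be consistent \cite{CC14,KZ}. Here all smooth depths are excluded at once, and the reason is that the Radon transform has no bounded inverse. Our constructions do build on earlier ideas. They average univariate band depths \cite{CF,LPR}, or simplicial depths of several coordinates as in the time-share depth of Cascos and Molchanov \cite{CM}. They obtain affine invariance from coordinates chosen by the data, as in \cite{CC96,SMC}.

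Section \ref{prelim} fixes the notation. Smooth depths are introduced in Section \ref{smooth}, and the impossibility theorem is stated in Section \ref{obstruction}. The new depths and their properties occupy Section \ref{adaptive}, and Section \ref{empirical} treats an empirical version. Section \ref{discussion} is a discussion. The proofs are collected in Section \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

We write $\F$ for the class of functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $0<\alpha\le1$, and closed support $A_0$ are non-empty, compact and convex. The indicator $\I_K$ of a non-empty compact convex set belongs to it. The support function is
\[
s_A(u,\alpha)=\max_{x\in A_\alpha}\langle u,x\rangle,\qquad u\in\R^p,\ \alpha\in[0,1].
\]
It determines $A$. It is positively homogeneous and Lipschitz in $u$, left continuous in $\alpha\in(0,1]$ and right continuous at $\alpha=0$. The norm $\|\mu\|$ of a signed measure is its total variation, and $\sgn0=0$.

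\subsection{Arithmetics and metrics}
Sums, non-negative multiples and images under a matrix $M$ are taken level by level, so that
\begin{equation}\label{lin}
s_{MA+\lambda B}(u,\alpha)=s_A(M^Tu,\alpha)+\lambda s_B(u,\alpha),\qquad\lambda\ge0 .
\end{equation}
We abbreviate $A+\I_{\{x\}}$ to $A+x$. The metric $d_r$, $1\le r\le\infty$, is the $L^r[0,1]$ norm of the Hausdorff distance between levels. The metric $\rho_r$, $1\le r<\infty$, is the $L^r$ distance between support functions for the uniform probability on $\mathbb S^{p-1}\times[0,1]$.

\subsection{Fuzzy random variables and symmetry}
A fuzzy random variable $\X$ \cite{PR} is a Borel random element of $(\F,\rho_2)$. The probability space is taken large enough to carry every distribution $P_\X$. We call $\X$ \emph{continuous} if $s_\X(u,\alpha)$ has no atoms whenever $u\ne0$.

The variable $\X$ is \emph{$F$-symmetric} with center $A$ if each real variable $s_\X(u,\alpha)-s_A(u,\alpha)$ is symmetric about $0$ \cite{GNT22}. It is \emph{functionally symmetric} with center $A$ if the processes $s_\X-s_A$ and $s_A-s_\X$ have the same finite-dimensional distributions \cite{GNT24}. The center is unique. We denote by $\HF$ and $\HS\subseteq\HF$ the corresponding classes of continuous variables. The class $\HF$ is the one on which monotonicity is established in \cite{GNT23}.

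\subsection{Semilinear and geometric depth}
Let $\mathcal H$ be $\HF$ or $\HS$. The properties of \cite{GNT22} are the following, required for each $\X\in\mathcal H$, with center $A$, and all $B,C\in\F$.
\begin{itemize}
\item[\bf P1.] $D(MC+B;M\X+B)=D(C;\X)$ for non-singular $M$.
\item[\bf P2.] $D(A;\X)\ge D(B;\X)$.
\item[\bf P3a.] $D((1-\lambda)A+\lambda B;\X)\ge D(B;\X)$ for $\lambda\in[0,1]$.
\item[\bf P3b.] $D(B;\X)\ge D(C;\X)$ if $d(A,C)=d(A,B)+d(B,C)$.
\item[\bf P4a.] $D(A+\lambda B;\X)\to0$ as $\lambda\to\infty$, if $B\neq\I_{\{0\}}$.
\item[\bf P4b.] $D(A_n;\X)\to0$ if $d(A_n,A)\to\infty$.
\end{itemize}
As in the proofs of \cite{GNT23}, the deepest element to which P3 and P4 refer is the center. A depth is \emph{semilinear} on $\mathcal H$ if it satisfies P1, P2, P3a and P4a. It is \emph{geometric} for the metric $d$ if it satisfies P1, P2, P3b and P4b.

\subsection{Simplicial depth}
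Let $S[x_1,\dots,x_{p+1}]$ be the convex hull of the $x_i$. For independent copies $X_i$ of a random vector $X$,
\[
SD(x;X)=\mathbb P(x\in S[X_1,\dots,X_{p+1}]).
\]
We will use \emph{Liu's theorem} \cite[Theorems 3 and 4]{Liu}: if $X$ has a density and is centrally symmetric about $c$, then $SD(c;X)=2^{-p}$ and $\lambda\mapsto SD(c+\lambda x;X)$ is non-increasing on $[0,\infty)$ for every $x$.

\section{Smooth extensions of simplicial depth}\label{smooth}

\begin{definition}
A function $D$ \emph{extends simplicial depth} if $D(\I_{\{x\}};\I_{\{X\}})=SD(x;X)$ for all $x\in\R^p$ whenever $\I_{\{X\}}$ is continuous.
\end{definition}

\begin{definition}\label{defsmooth}
A function $D$ has \emph{order $m$} if $D(A;\X)=\E\,k(A;\X_1,\dots,\X_m)$, where the $\X_i$ are independent copies of $\X$ and $k$ is bounded and measurable in the observations.

It is \emph{smooth with bound $b$} if, for every $A$, one can write $D(A;\X)=\Psi_A(P_\X)$ with $\Psi_A$ as follows. It is defined on an open ball of radius greater than $1$ about the origin in the space of finite signed measures on $\F$, and its Fr\'echet derivatives of orders $0,\dots,5$ exist and are bounded by $b$.
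\end{definition}

Depths of finite order are smooth, with $\Psi_A(\mu)=\int k(A;\cdot)\,d\mu^{\otimes m}$. They include the probability that $A$ lies in any random class of fuzzy sets built from $m$ observations and auxiliary randomness, that is, every Type A depth in the sense of \cite{ZS}. Also smooth are $\varphi(D_1,\dots,D_k)$, for smooth $D_i$ and $\varphi\in C^5(\R^k)$, and the mean of a bounded kernel of a Poisson or geometric number of observations. No continuity in $A$ is assumed.

\begin{example}\label{old}
The naive simplicial depth $D_{nS}$ of \cite{GNT23} is the probability that $s_A$ lies everywhere between $\min_i s_{\X_i}$ and $\max_i s_{\X_i}$, $i\le p+1$. It has order $p+1$, satisfies P1 and extends simplicial depth.

The modified simplicial depth $D_{mS}$ averages the probability of that event at a single $(u,\alpha)$ over $\mathbb S^{p-1}\times[0,1]$. The depth $D_{FS}$ averages over $\alpha$ and takes the infimum over $u$. Both equal $1-2^{-p}$ at the center of a variable in $\HF$, so they do not extend simplicial depth if $p\ge2$. Both fail P4a \cite[Example 5.3]{GNT23}.

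Moreover, $D_{mS}$ fails P1 for $p\ge2$, contrary to \cite[Theorem 5.2]{GNT23}; the change of direction used there does not preserve the uniform measure. Take $X$ standard normal, $x=(1,0,\dots,0)$ and $M=\operatorname{diag}(\lambda,1,\dots,1)$. Then $D_{mS}(\I_{\{Mx\}};\I_{\{MX\}})$ is less than $1-2^{-p}$ for $\lambda=1$, and tends to $1-2^{-p}$ as $\lambda\to0$.
\end{example}

\section{The obstruction in $\F$ for $p\ge2$}\label{obstruction}

Only two weak consequences of the properties of depth are involved. For each $\X\in\HF$, with center $A$:
\begin{itemize}
\item[\bf(I)] $D(C+B;\X+B)=D(C;\X)$ for all $B,C\in\F$;
\item[\bf(M)] $\lambda\mapsto D(A+\lambda x;\X)$ is non-increasing on $[0,\infty)$ for every $x\in\R^p$.
\end{itemize}
Condition (I) is part of P1. Condition (M) only compares translates of the center. It follows from P3a, and also from P3b for any of the metrics $d_r$ and $\rho_r$.

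\begin{theorem}\label{main}
Let $p\ge2$ and $b>0$. There exists $\varepsilon>0$, depending only on $p$ and $b$, with the following property. If $D$ is smooth with bound $b$ and satisfies {\rm(I)} and {\rm(M)}, then
\[
\bigl|D(\I_{\{x\}};\I_{\{X\}})-SD(x;X)\bigr|>\varepsilon
\]
for some $x\in\R^p$ and some centrally symmetric random vector $X$ with a density.
\end{theorem}

The discrepancy occurs on the very distributions for which Liu's theorem holds. The proof uses only indicator functions, so the theorem is equally valid for depths of compact convex random sets.

The mechanism can be described in the plane. Add to the distribution a little mass very close to the set whose depth is being measured, in direction $\phi$ from it, and regard the effect on the depth as a function of $\phi$. Condition (M) forces this function to be unimodal, so it cannot oscillate. For simplicial depth, its part of period $\pi$ is a quadratic expression in the marginal distributions of the support function. We show that (M) forces the same expression on random convex bodies, to second order. But the marginals of a random convex body can oscillate in $\phi$ as fast as we please, with a fixed amplitude.

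Reparametrizing the depth does not help either.

\begin{corollary}\label{repar}
Let $p\ge2$, and let $\varphi\in C^5[0,1]$ have positive derivative. No smooth $D$ satisfying {\rm(I)} and {\rm(M)} has $D(\I_{\{x\}};\I_{\{X\}})=\varphi(SD(x;X))$ for all $x$ and all centrally symmetric $X$ with a density. In particular, $D_{nS}$ violates {\rm(M)}.
\end{corollary}

On the line there is no obstruction. For any $p$, set
\[
\sigma_A(u,\alpha)=\E\sgn\bigl(s_A(u,\alpha)-s_\X(u,\alpha)\bigr).
\]

\begin{proposition}\label{line}
Let $p=1$ and
\[
H(v,w)=(1-w^3)(1-v^2)(3+v^2-w^2)+(1-v^3)(1-w^2)(3+w^2-v^2).
\]
Then $D(A;\X)=\frac1{12}H(\sigma_A(1,0),\sigma_A(-1,0))$ has order $7$ and extends simplicial depth. On $\HF$ it is semilinear, and geometric for every $\rho_r$.
\end{proposition}

Together, these results answer the question raised in the Introduction.

\begin{corollary}\label{iff}
Simplicial depth has a smooth extension to $\F$ that is semilinear on $\HF$ if and only if $p=1$. The same holds with `geometric for $\rho_r$' in place of `semilinear'.
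\end{corollary}

\section{Adaptive depths for fuzzy sets and their properties}\label{adaptive}

We now show what remains possible. When $p\ge2$, no probability on $\mathbb S^{p-1}$ is invariant under all linear maps, so we let part of the sample choose the directions. Given $Y_0,\dots,Y_p\in\F$, put $f_i=s_{Y_i}(\cdot,0)-s_{Y_0}(\cdot,0)$ and
\[
\|v\|_Y=\max_{1\le i\le p}\ \sup_{u\in\R^p}|f_i(u+v)-f_i(u)|,\qquad v\in\R^p .
\]

\begin{proposition}\label{frame}
The function $\|\cdot\|_Y$ is a seminorm. Replacing each $Y_i$ by $MY_i+B$ turns it into $v\mapsto\|M^Tv\|_Y$. If the $Y_i$ are independent copies of a continuous $\X$, it is almost surely a norm.
\end{proposition}

From now on the $Y_i$ are independent copies of $\X$, and $\Omega_0$ is the event that $\|\cdot\|_Y$ is a norm. On $\Omega_0$, draw $U_1,\dots,U_p$ independently and uniformly from its unit ball, and set $U_0=-(U_1+\dots+U_p)$.

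\begin{definition}
The \emph{adaptive band depth} is
\[
D_{aB}(A;\X)=\E\Bigl[\I_{\Omega_0}\int_0^1\bigl(1-\sigma_A(U_1,\alpha)^2\bigr)\,d\alpha\ \prod_{i=0}^p\bigl(1-\sigma_A(U_i,0)^2\bigr)\Bigr].
\]
\end{definition}

For continuous $\X$, the quantity $1-\sigma_A(u,\alpha)^2$ is twice the probability that $s_A(u,\alpha)$ lies between the values of two observations. The integral makes the depth sensitive to all levels. The product makes it vanish at infinity, because a fuzzy set can only go to infinity through its support.

\begin{theorem}\label{thmB}
For every $p\ge1$, $D_{aB}$ has order $3p+5$. On $\HF$ it is semilinear and geometric for every $\rho_r$, and it satisfies P4b for every $d_r$. The center has depth $1$, and it is the only maximizer if each $s_\X(u,\alpha)$ has a unique median.
\end{theorem}

The second depth uses a true simplex, in random coordinates. Let $\alpha$ and $V$ be uniform on $[0,1]$, let $G_1,\dots,G_{p+1}$ be standard normal in $\R^p$, and let $\X_1,\dots,\X_{p+1}$ be copies of $\X$. All of these are independent of each other and of the $Y_i$ and $U_i$. Define $\pi:\F\to\R^p$ by
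\[
\pi(A)_i=s_A(U_i,\alpha)+V\bigl[s_A(U_i,0)+s_A(-U_i,0)\bigr].
\]

\begin{definition}
The \emph{adaptive simplicial depth} $D_{aS}(A;\X)$ is the probability that $\Omega_0$ occurs and
\[
\pi(A)\in S\bigl[\pi(\X_1)+\delta G_1,\dots,\pi(\X_{p+1})+\delta G_{p+1}\bigr]\quad\text{for all small enough }\delta>0 .
\]
\end{definition}

The $G_j$ only serve to break ties.

\begin{theorem}\label{thmS}
For every $p\ge1$, $D_{aS}$ has order $2p+2$ and extends simplicial depth. On $\HS$ it is semilinear and geometric for $\rho_r$, $1<r<\infty$, and it satisfies P4b for every $d_r$ and $\rho_r$. The center has depth $2^{-p}$.
\end{theorem}

Finally, Theorem \ref{main} cannot hold without some regularity in the distribution, since one could proceed by cases.

\begin{proposition}\label{patch}
Let $D=D_{aB}$ if $\X\in\HF\setminus\HS$, and $D=D_{aS}$ otherwise. Then $D$ extends simplicial depth and is semilinear on $\HF$.
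\end{proposition}

\section{The empirical adaptive band depth}\label{empirical}

Consistency was listed as future work in \cite{GNT23}. For the fuzzy Tukey depth it has since been proved for continuous variables \cite{GNT26}. For $D_{aB}$ no assumption is needed. Let $\mathfrak X_n$ have the empirical distribution of $n$ independent copies of $\X$.

\begin{proposition}\label{cons}
For every fuzzy random variable $\X$, almost surely,
\[
\sup_{A\in\F}|D_{aB}(A;\mathfrak X_n)-D_{aB}(A;\X)|\longrightarrow0 .
\]
\end{proposition}

\section{Discussion}\label{discussion}

For $p\ge2$, adapting simplicial depth to fuzzy sets involves a choice.
\begin{itemize}
\item One may keep $F$-symmetry and the $U$-statistic form, and give up Liu's values on points. This is the route of $D_{mS}$, and $D_{aB}$ completes it by adding affine invariance and vanishing at infinity.
\item One may keep Liu's values and the $U$-statistic form, and ask for monotonicity only under functional symmetry. This is achieved by $D_{aS}$.
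\item One may keep Liu's values and $F$-symmetry. The depth is then necessarily not smooth.
\end{itemize}
As a test of the definitions in \cite{GNT22}, this locates the difficulty in the notion of symmetry. The failure of P4a observed in \cite{GNT23} can be repaired. On the other hand, $F$-symmetry and functional symmetry coincide for points, but only the latter is compatible with a smooth simplicial depth for sets.

We have not optimized the constant $\varepsilon$ or the orders of the new depths. We do not know whether there is a natural non-smooth extension, given for instance by an infimum or by an unbounded kernel.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

Let $D$ be smooth with bound $b$ and satisfy (I) and (M). Assume that it is within $\varepsilon\in(0,1]$ of $SD$ at all points, for all centrally symmetric random vectors with a density. We will bound $\varepsilon$ from below by a positive number depending only on $p$ and $b$, which proves the theorem. The letter $C$ denotes constants depending only on $p$ and $b$.

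Let $\T=\R/2\pi\mathbb Z$ and $e_\theta=(\cos\theta,\sin\theta)$. Fix $r_0>0$. It will be chosen at the end, and no constant $C$ depends on it. Set
\[
\Y=\{y\in C^2(\T):|y+y''|\le r_0\}.
\]
For $y\in\Y$, the function $r_0+y$ is the support function of a compact convex set $K_y\subset\R^2$, because $(r_0+y)+(r_0+y)''\ge0$. We identify $x\in\R^2$ with $\theta\mapsto\langle x,e_\theta\rangle$. Then $\R^2\subset\Y$ and $K_{y+x}=K_y+x$, and $L^1=L^1(\R^2)$ is a subspace of the signed measures on $\Y$.

For such a measure $\mu$, let $\tau_x\mu$ and $\Rf_x\mu$ be its images under $y\mapsto y+x$ and $y\mapsto2x-y$. Its \emph{marginal} at $\theta$ is its image under $y\mapsto y(\theta)$. For $\psi\in L^1$ we write $\mu*\psi=\int\tau_x\mu\,\psi(x)\,dx$, so that $\|\mu*\psi\|\le\|\mu\|\|\psi\|$.

For $c\in\R^2$, let $\mathcal S_c$ be the linear space of those $\mu$ such that $x\mapsto\tau_x\mu$ is continuous in norm and, for each $\theta$, the marginal at $\theta$ is symmetric about $c(\theta)$. Let $\mathcal P_c$ be the set of probabilities in $\mathcal S_c$. Their marginals have no atoms, by the continuity under translation. By the Cram\'er--Wold theorem, the elements of $\mathcal P_c\cap L^1$ are centrally symmetric about $c$.

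Finally, let $\ell(y_1,y_2,y_3)$ be the indicator of $0\in S[y_1,y_2,y_3]$, and
\[
\Phi_0(Q)=2^{2-p}\int\ell\,dQ^{\otimes3},\qquad Q\in L^1 .
\]

\begin{lemma}[Reduction to the plane]\label{L1}
There is a function $\Phi$ on an open ball of radius in $(1,2]$ of signed measures on $\Y$, whose derivatives of orders $0,\dots,4$ are bounded by $b$ and $b$-Lipschitz, such that for every $c$:
\begin{itemize}
\item[(i)] $\Phi(\tau_{sc}Q)\le\Phi(Q)$ if $Q\in\mathcal P_c$ and $s\ge0$;
\item[(ii)] $|\Phi(Q)-\Phi_0(Q)|\le\varepsilon$ if $Q\in\mathcal P_c\cap L^1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_n=e^{nW}G$, with $W$ uniform on $[0,1]$ and $G$ an independent standard normal vector in $\R^{p-2}$. (If $p=2$ this factor is omitted.) Let $J_n\mu$ be the image of $\mu\otimes P_{Z_n}$ under $(y,z)\mapsto\I_{K_y\times\{z\}}$. The map $J_n$ is a linear contraction. Put $O=\I_{K_0\times\{0\}}$ and $\Phi_n=\Psi_O\circ J_n$.

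Fix a Banach limit $\LIM$ and set $\Phi=\LIM_n\Phi_n$. For $j\le3$, the estimate
\[
\|\Phi_n^{(j)}(\mu+h)-\Phi_n^{(j)}(\mu)-\Phi_n^{(j+1)}(\mu)[h]\|\le b\|h\|^2/2
\]
survives the limit, as do the bounds and Lipschitz bounds. This gives the stated regularity.

Let $Y$ have law $Q\in\mathcal P_c$ and be independent of $Z_n$. The variable $\X=\I_{K_Y\times\{Z_n\}}$ has law $J_nQ$, and
\[
s_\X((\lambda e_\theta,v),\alpha)=\lambda(r_0+Y(\theta))+\langle v,Z_n\rangle,\qquad\lambda\ge0 .
\]
Hence $\X\in\HF$, with center $A=O+\bar c$, where $\bar c=(c,0)$. By (I) and (M),
\[
\Phi_n(\tau_{sc}Q)=D(O;\X+s\bar c)=D(A-(1+s)\bar c;\X)\le D(A-\bar c;\X)=\Phi_n(Q).
\]
This proves (i).

If also $Q\in L^1$, then $\X=O+\I_{\{(Y,Z_n)\}}$. By (I), $\Phi_n(Q)$ is within $\varepsilon$ of $SD(0;(Y,Z_n))$. It remains to show that this converges to $\Phi_0(Q)$, which is trivial for $p=2$.

Take $p+1$ copies $(Y_i,e^{nW_i}G_i)$, labelled so that $W_1<\dots<W_{p+1}$. Look for a linear dependence with coefficients $\lambda_i$ and $\lambda_3=1$. Use the unknowns $\lambda_1,\lambda_2$ and $\lambda_i'=\lambda_ie^{n(W_i-W_3)}$ for $i\ge4$, and divide the last $p-2$ equations by $e^{nW_3}$. As $n\to\infty$, the system converges to
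\[
\lambda_1Y_1+\lambda_2Y_2=-Y_3,\qquad\sum_{i\ge4}\lambda_i'G_i=-G_3 .
\]
Almost surely this system is non-singular and its solution has no zero coordinate. So, for large $n$, the origin is in the simplex if and only if all those coordinates are positive. The two blocks are independent, and have positive solutions with probabilities $\int\ell\,dQ^{\otimes3}$ and $2^{2-p}$. Bounded convergence gives (ii).
\end{proof}

We next define the influence of mass placed near the origin. For $\gamma\in L^1$ and $\kappa>0$, let $\gamma_\kappa$ be the image of $\gamma$ under $x\mapsto\kappa x$. For a bounded continuous function $h$ of $\kappa>0$, put
\[
\mathrm M\,h=\LIM_n\frac1n\int_0^nh(e^{-t})\,dt .
\]
This number lies between the lower and upper limits of $h$ at $0$, and it does not change when $\kappa$ is rescaled. Hence $\gamma\mapsto\mathrm M\,\Phi'(P)[\gamma_\kappa]$ is a bounded, dilation invariant linear functional on $L^1$. It is therefore represented by a bounded function of the polar angle. That is, there is $T(P)\in L^\infty(\T)$ with
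\[
\langle T(P),\gamma\rangle:=\int_{\R^2}T(P)(\arg x)\,\gamma(x)\,dx=\mathrm M\,\Phi'(P)[\gamma_\kappa].
\]
As in Lemma \ref{L1}, the map $P\mapsto T(P)\in L^\infty(\T)$ has derivatives of orders $0,\dots,3$ that are bounded by $b$ and $b$-Lipschitz. Applied to $\Phi_0$, the same construction gives
\begin{equation}\label{T0}
T_0(P)(\phi)=3\cdot2^{2-p}\iint\ell(e_\phi,y,y')\,P(dy)P(dy'),\qquad P\in L^1 .
\end{equation}
For a positive multiple $N$ of $4$, also to be chosen at the end, set
\[
\Gamma(P)=\int_\T T(P)(\phi)\cos N\phi\,d\phi,\qquad\Gamma_0(P)=\int_\T T_0(P)(\phi)\cos N\phi\,d\phi .
\]
The derivatives of $\Gamma$ and $\Gamma_0$ up to order $3$ are bounded by $C$.

\begin{lemma}[Unimodality]\label{L2}
Let $c=\varrho e_\beta$ with $\varrho>0$, and let $P\in\mathcal P_c$.
\begin{itemize}
\item[(i)] $T(P)$ is, up to a null set, non-increasing on $(\beta-\pi,\beta)$ and non-decreasing on $(\beta,\beta+\pi)$. Consequently $|\Gamma(P)|\le C/N$.
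\item[(ii)] If $P\in L^1$, then $|\Gamma(P)-\Gamma_0(P)|\le C\sqrt\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a probability density $\gamma$ on $\R^2$, $s\ge0$ and $w\in(0,1/2]$. For $a\in\R^2$ and $\kappa>0$, put
\[
Q_{\kappa,a}=(1-2w)\tau_aP+w\gamma_\kappa+w\Rf_{c+a}\gamma_\kappa\in\mathcal P_{c+a},
\qquad Q^s_{\kappa,a}=\tau_{\kappa s(c+a)}Q_{\kappa,a}.
\]
Let $J_\delta(\gamma,s)$ be obtained by averaging $\Phi(Q^s_{\kappa,a})$ over the disc $|a|\le\delta$ and then applying $\mathrm M$.

Let $\lambda_{\kappa,a}$ be the image of $\gamma$ under $x\mapsto(2+\kappa s)(c+a)-\kappa x$. Then
\[
\bigl\|Q^s_{\kappa,a}-P-w\bigl((\tau_{sc}\gamma)_\kappa+\lambda_{\kappa,a}-2P\bigr)\bigr\|
\le\|\tau_{a+\kappa s(c+a)}P-P\|+\|\tau_{sa}\gamma-\gamma\| .
\]
The right side tends to $0$ with $\kappa$ and $\delta$. As $\kappa\to0$, the average of $\lambda_{\kappa,a}$ over $a$ converges in $L^1$ to the uniform law on the disc of center $2c$ and radius $2\delta$, whatever $\gamma$ and $s$ are. Taylor's formula at $P$ therefore yields
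\begin{equation}\label{expand}
\limsup_{\delta\to0}\bigl|J_\delta(\gamma,s)-k_\delta-w\langle T(P),\tau_{sc}\gamma\rangle\bigr|\le Cw^2,
\end{equation}
where the number $k_\delta$ depends on neither $\gamma$ nor $s$.

By Lemma \ref{L1}(i), $J_\delta(\gamma,s)\le J_\delta(\gamma,0)$. Using \eqref{expand}, dividing by $w$ and letting $w\to0$, we get
\[
\langle T(P),\tau_{sc}\gamma\rangle\le\langle T(P),\gamma\rangle .
\]
So the distributional derivative of $x\mapsto T(P)(\arg x)$ in direction $c$ is non-positive. At $x=|x|e_\phi$, the derivative of $\arg x$ in that direction is $\varrho\sin(\beta-\phi)/|x|$. This gives the asserted monotonicity. In particular $T(P)$ has variation at most $8b$ on $\T$, and integration by parts bounds $\Gamma(P)$.

If $P\in L^1$, then $Q_{\kappa,a}\in L^1$, and \eqref{expand} holds for $\Phi_0$ and $T_0$ too. Apply both versions with $s=0$ to two densities $\gamma,\gamma'$. By Lemma \ref{L1}(ii),
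\[
w\,|\langle T(P)-T_0(P),\gamma-\gamma'\rangle|\le2\varepsilon+Cw^2 .
\]
Taking $w=\sqrt\varepsilon/2$ shows that $T(P)-T_0(P)$ is within $C\sqrt\varepsilon$ of a constant in $L^\infty(\T)$. Since $\cos N\phi$ has mean zero, (ii) follows.
\end{proof}

\begin{lemma}[Second derivatives]\label{L3}
Let $c\ne0$ and $P\in\mathcal P_c$, and let $\mu,\nu\in\mathcal S_c$ have total mass zero. Then
\[
|\Gamma''(P)[\mu,\nu]|\le CN^{-1/3}\|\mu\|\|\nu\| .
\]
If moreover $P,\mu,\nu\in L^1$, then
\[
|(\Gamma-\Gamma_0)''(P)[\mu,\nu]|\le C\varepsilon^{1/6}\|\mu\|\|\nu\| .
\]
\end{lemma}

\begin{proof}
Let $P_1,P_2\in\mathcal P_c$ and $0<h\le1/2$. The four measures $P+ih(P_1-P)+jh(P_2-P)$, with $i,j\in\{0,1\}$, lie in $\mathcal P_c$. Taking the mixed difference of $\Gamma$ at these points, Lemma \ref{L2}(i) and Taylor's formula give
\[
h^2|\Gamma''(P)[P_1-P,P_2-P]|\le C/N+Ch^3 .
\]
Choose $h=N^{-1/3}/2$. Now write
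\[
\mu=(\mu^++\Rf_c\mu^-)-(\mu^-+\Rf_c\mu^-).
\]
The second term belongs to $\mathcal S_c$, hence so does the first. Both are positive, with mass $\|\mu\|$. Thus $\mu$ is $\|\mu\|$ times a difference of two elements of $\mathcal P_c$, and similarly for $\nu$. Bilinearity gives the first bound. The second is proved in the same way within $L^1$, using Lemma \ref{L2}(ii) and $h=\varepsilon^{1/6}/2$.
\end{proof}

We need to evaluate a continuous map $F:\T\to L^\infty(\T)$ on the diagonal. For a probability density $k$ on $\T$, let
\[
I_k(F)=\int_\T\Bigl(\int_\T F(\beta)(\phi)\,k(\phi-\beta)\,d\phi\Bigr)d\beta .
\]
Then $|I_k(F)|\le2\pi\sup_\beta\|F(\beta)\|_\infty$. If $F(\beta)=g(\beta)h$, with $g$ continuous and $h\in L^\infty(\T)$, then $I_k(F)\to\int gh$ as the support of $k$ shrinks to $\{0\}$. Such maps span a dense subspace, by partitions of unity. Hence $I_k(F)$ always converges, and its limit $\tr F$ is a bounded linear functional of $F$ satisfying $\tr(gh)=\int gh$.

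The next lemma is a form of the envelope theorem \cite{MS}. A dot denotes $\partial/\partial\beta$.

\begin{lemma}[Envelope identity]\label{L4}
Let $\varrho>0$. If $\beta\in\T\mapsto P_\beta\in\mathcal P_{\varrho e_\beta}$ is continuously differentiable in norm, then $\tr\bigl(T'(P_\beta)[\dot P_\beta]\bigr)=0$.
\end{lemma}

\begin{proof}
Put $F(\beta)=T(P_\beta)$, and let $k$ be a smooth probability density. The function $\beta\mapsto\int F(\beta)(\phi)k(\phi-\beta)\,d\phi$ is periodic, so its derivative integrates to zero. That is,
\[
I_k(\dot F)=\int_\T\Bigl(\int_\T F(\beta)(\phi)\,k'(\phi-\beta)\,d\phi\Bigr)d\beta .
\]
By Lemma \ref{L2}(i), the inner integral is non-positive if $k$ is supported in $(0,\pi)$, and non-negative if $k$ is supported in $(-\pi,0)$. Shrinking the support to $\{0\}$ from each side gives $\tr\dot F=0$.
\end{proof}

Let $\Pi_L$ be the probability density $\pi^{-1}L^{-2}(1+|y|^2/L^2)^{-2}$ on $\R^2$, for $L\ge2$. Note that $\|\nabla\Pi_L\|_{L^1}=O(1/L)$. We use the Fourier transform $\hat f(\xi)=\int e^{-i\langle x,\xi\rangle}f(x)\,dx$. The following lemma is the key step: at very spread out distributions, $\Gamma''$ does not see a perturbation that leaves all marginals unchanged.

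\begin{lemma}[Only marginals matter]\label{L5}
Let $\mu\in L^1$ be real, with $\hat\mu$ smooth and supported in $\{1\le|\xi|\le2\}$. Let $z=z_0*\psi$, where $z_0$ is a signed measure on $\Y$ whose marginals all vanish, and $\psi$ is a smooth probability density with compact support. Then, for each $c\in\R^2$,
\[
\lim_{L\to\infty}\Gamma''(\tau_c\Pi_L)[\mu,z]=0 .
\]
\end{lemma}

\begin{proof}
We may assume $z_0\neq0$. The constants in $O(1/L)$ may depend on all the data except $L$.

\emph{First step.} Let $\varrho>0$. Call $\beta\in\T\mapsto\eta_\beta\in\mathcal S_{\varrho e_\beta}\cap L^1$ \emph{admissible} if it is continuously differentiable in $L^1$, each $\eta_\beta$ has integral zero, and $(1+|y|^2)^2\eta_\beta(y)$ is bounded in $(\beta,y)$. We claim that then
\begin{equation}\label{adm}
\tr\bigl(T''(\tau_c\Pi_L)[\dot\eta_\beta,z]\bigr)=O(1/L).
\end{equation}
Let $\bar z=(|z_0|*\psi)/\|z_0\|$. This is a probability with $|z|\le\|z_0\|\bar z$, and $x\mapsto\tau_x\bar z$ is continuously differentiable in norm. Define
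\[
P_\beta=\Bigl(1-\frac1L\Bigr)\tau_{\varrho e_\beta}\Pi_L+\frac1{2L}\bigl(\bar z+\Rf_{\varrho e_\beta}\bar z\bigr).
\]
Uniformly in $\beta$, we have $\|\dot P_\beta\|=O(1/L)$ and $\|P_\beta-\tau_c\Pi_L\|=O(1/L)$.

The measure $z$ has vanishing marginals, so it has mass zero and belongs to every $\mathcal S_{\varrho e_\beta}$. For fixed $L$ and all small real $h,h'$, the measures $P_\beta+h\eta_\beta+h'z$ are positive, hence in $\mathcal P_{\varrho e_\beta}$. Lemma \ref{L4} gives
\[
\tr\bigl(T'(P_\beta+h\eta_\beta+h'z)[\dot P_\beta+h\dot\eta_\beta]\bigr)=0 .
\]
Differentiating in $h$ and $h'$ at zero,
\[
\tr\bigl(T''(P_\beta)[\dot\eta_\beta,z]+T'''(P_\beta)[\dot P_\beta,\eta_\beta,z]\bigr)=0 .
\]
Since $T'''$ is bounded, \eqref{adm} follows.

\emph{Second step.} Define $\zeta_\beta$ by
\[
\hat\zeta_\beta(\xi)=\frac{\sin N\beta-\sin(N\arg\xi)}{N\,(e^{-i\langle e_\beta,\xi\rangle}-1)}\,\hat\mu(\xi).
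\]
For $0<|\xi|<2\pi$, the denominator vanishes only when $\beta-\arg\xi=\pm\pi/2$, and it has a simple zero in $\beta$ there. The numerator also vanishes there, because $4$ divides $N$. Hence $\hat\zeta_\beta(\xi)$ is smooth in $(\beta,\xi)$ and supported in $1\le|\xi|\le2$. It turns into its conjugate when $\xi$ is replaced by $-\xi$. So $\beta\mapsto\zeta_\beta$ is a smooth loop of real Schwartz functions with integral zero. By construction,
\begin{equation}\label{cob}
\frac{\partial}{\partial\beta}\bigl(\tau_{e_\beta}\zeta_\beta-\zeta_\beta\bigr)=\cos(N\beta)\,\mu .
\end{equation}
Since $\tau_{e_\beta}=\Rf_{3e_\beta/2}\Rf_{e_\beta}$, we have $\tau_{e_\beta}\zeta_\beta-\zeta_\beta=\eta^1_\beta-\eta^2_\beta$, where
\[
\eta^1_\beta=\Rf_{e_\beta}\zeta_\beta+\Rf_{3e_\beta/2}\Rf_{e_\beta}\zeta_\beta,\qquad
\eta^2_\beta=\zeta_\beta+\Rf_{e_\beta}\zeta_\beta .
\]
These loops are admissible, with $\varrho=3/2$ and $\varrho=1$ respectively. Subtracting the two instances of \eqref{adm} and using \eqref{cob},
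\[
\Gamma''(\tau_c\Pi_L)[\mu,z]=\tr\bigl(\cos(N\beta)\,T''(\tau_c\Pi_L)[\mu,z]\bigr)=O(1/L).\qedhere
\]
\end{proof}

We now construct the perturbations. Fix a smooth function $g\ge0$, not identically zero, supported in $[1,2]$. Let $f_0$, $f_N$ and $q$ be the real, even Schwartz functions on $\R^2$, $\R^2$ and $\R$ defined by
\[
\hat f_0(\xi)=g(|\xi|),\qquad\hat f_N(\xi)=\cos(N\arg\xi)\,g(|\xi|),\qquad\hat q(\omega)=g(|\omega|).
\]
Restricting the Fourier transforms to lines through the origin shows that the marginals of $f_0$ and $f_N$ at $\theta$ have densities $q$ and $\cos(N\theta)\,q$. Note that $q(0)>0$.

The norm of $f_N$ may be large. The point of the next lemma is that convex bodies produce the same marginals with a norm bounded independently of $N$.

\begin{lemma}[Corrugated discs]\label{L6}
Let $c\in\R^2$. For each $N$ there are $r_0>0$ and measures $\nu^*\in\mathcal S_c\cap L^1$ and $\nu\in\mathcal S_c$, of total mass zero and not depending on $D$, such that
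\[
\|\nu^*-\tau_cf_N\|\le2/N,\qquad\|\nu\|\le2\|q\|_{L^1}+4,
\]
and $z=\nu^*-\nu$ has the form required in Lemma \ref{L5}.
\end{lemma}

\begin{proof}
The Fourier transform commutes with rotations and reflections, so $f_N(x)$ is $\cos(N\arg x)$ times a radial function. Multiplying by a smooth radial cut-off gives a compactly supported smooth function $\nu_0^*$ of the same form, with $\|\nu_0^*-f_N\|\le1/N$. It is even and has integral zero.

Its marginal at $\theta$ has density $\cos(N\theta)\,\tilde q$, where $\tilde q$ is the marginal density at $0$. Indeed, rotating by $\theta$ produces a cosine term and a sine term, and the latter integrates to zero along vertical lines. The function $\tilde q$ is smooth and even, and is supported in some interval $[-t_0,t_0]$. It has integral zero, and $\|\tilde q\|_{L^1}\le\|q\|_{L^1}+1$.

Choose a smooth function $h>|\tilde q|$ on $[-t_0,t_0]$ whose integral $m$ is at most $\|q\|_{L^1}+2$. For $v\in[0,m]$, define $y_v(\theta)\in[-t_0,t_0]$ by
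\[
\int_{-t_0}^{y_v(\theta)}\bigl(h(t)+\cos(N\theta)\,\tilde q(t)\bigr)\,dt=v .
\]
By the implicit function theorem, $y_v(\theta)$ is smooth on the compact set $[0,m]\times\T$. So we can choose $r_0\ge t_0$ such that all $y_v$ lie in $\Y$.

Let $\nu_0$ be the image of Lebesgue measure on $[0,m]$ under $v\mapsto y_v$, minus the image of $h(t)\,dt$ under the map sending $t$ to the constant function $t$. Then $\|\nu_0\|\le2m$, and the marginal of $\nu_0$ at $\theta$ has density $\cos(N\theta)\,\tilde q$, like that of $\nu_0^*$.

Finally, let $\psi$ be a smooth, compactly supported probability density, symmetric about $c$ and so concentrated that $\|\nu_0^**\psi-\tau_c\nu_0^*\|\le1/N$. Take $\nu^*=\nu_0^**\psi$ and $\nu=\nu_0*\psi$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
Fix $c=(1,0)$ and $\mu=\tau_cf_0$. This is an element of $\mathcal S_c\cap L^1$ with mass zero, and it satisfies the hypothesis of Lemma \ref{L5}. For $\lambda\in L^1$, write
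\[
\varsigma_\lambda(\phi)=\int\sgn\langle y,e_{\phi+\pi/2}\rangle\,\lambda(dy).
\]
Then $\varsigma_\mu(\phi)=-2\int_0^{\sin\phi}q(t)\,dt$, which is not identically zero. Put $a=2^{-p}\int_\T\varsigma_\mu^2>0$.

Let $s_{ij}=\sgn\det(y_i,y_j)$. Outside a null set, the origin is in $S[y_1,y_2,y_3]$ exactly when $s_{12}=s_{23}=s_{31}$. Thus
\[
\ell=\tfrac14\,(1+s_{12}s_{23}+s_{23}s_{31}-s_{12}s_{13}).
\]
Set $y_1=e_\phi$ and integrate against $\cos N\phi$. The constant term disappears. So do the two middle terms, which change sign under $\phi\mapsto\phi+\pi$. By \eqref{T0}, for every $P\in L^1$,
\[
\Gamma_0''(P)[\mu,\nu^*]=-6\cdot2^{-p}\int_\T\cos(N\phi)\,\varsigma_\mu(\phi)\,\varsigma_{\nu^*}(\phi)\,d\phi ,
\]
with $\nu^*$ from Lemma \ref{L6}. From the marginals of $f_N$, and because $4$ divides $N$, we have $|\varsigma_{\nu^*}(\phi)-\cos(N\phi)\varsigma_\mu(\phi)|\le2/N$. By the Riemann--Lebesgue lemma, the right side above tends to $-3a$ as $N\to\infty$.

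Choose $N$, depending only on $p$ and $b$, so large that $|\Gamma_0''(P)[\mu,\nu^*]|\ge2a$ and, with the constant of Lemma \ref{L3},
\[
CN^{-1/3}\|\mu\|\,(2\|q\|_{L^1}+4)\le a .
\]
Take $r_0$, $\nu^*$ and $\nu$ from Lemma \ref{L6}, and let $P=\tau_c\Pi_L\in\mathcal P_c\cap L^1$. By Lemma \ref{L3},
\begin{align*}
2a&\le|(\Gamma_0-\Gamma)''(P)[\mu,\nu^*]|+|\Gamma''(P)[\mu,\nu]|+|\Gamma''(P)[\mu,\nu^*-\nu]|\\
&\le C\varepsilon^{1/6}\|\mu\|\|\nu^*\|+a+|\Gamma''(P)[\mu,\nu^*-\nu]| .
\end{align*}
By Lemma \ref{L5}, the last term tends to zero as $L\to\infty$. Hence
\[
\varepsilon\ge\Bigl(\frac a{C\|\mu\|\|\nu^*\|}\Bigr)^6,
\]
which is a positive number depending only on $p$ and $b$.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Corollary \ref{repar}]
Extend $\varphi^{-1}$ to an increasing $C^5$ function on $\R$. Its composition with $D$ is smooth, satisfies (I) and (M), and contradicts Theorem \ref{main}. For $D_{nS}$, use Example \ref{old} and take $\varphi$ to be the identity.
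\end{proof}

Three observations will be used repeatedly. Let $\X\in\HF$ have center $A$.
\begin{itemize}
\item[(O1)] Say that $B$ is \emph{between} $A$ and $C$ if $s_B$ lies pointwise between $s_A$ and $s_C$. Then $\sigma_B$ lies pointwise between $0$ and $\sigma_C$. Indeed, $t\mapsto\E\sgn(t-s_\X(u,\alpha))$ is non-decreasing and vanishes at $t=s_A(u,\alpha)$.
\item[(O2)] If $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$, then $B$ is between $A$ and $C$. If $r>1$, it is a convex combination of them. The equality case of Minkowski's inequality gives the corresponding statements almost everywhere, and the continuity properties of support functions extend them to every $(u,\alpha)$.
\item[(O3)] Along the sequences in P4a, and those in P4b for any $d_r$ or $\rho_r$, the radius $\max\{\|x\|:x\in(A_n)_0\}$ tends to infinity. For P4b, this is because each of those distances is at most the sum of the two radii.
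\end{itemize}

\begin{proof}[Proof of Proposition \ref{line} and Corollary \ref{iff}]
The polynomial $H$ is symmetric, has degree $7$ and is non-negative on $[-1,1]^2$. This gives the order and, with \eqref{lin}, P1. For points, $\sigma_A(1,0)=v$ and $\sigma_A(-1,0)=-v$, where $v=2\mathbb P(X\le x)-1$. Since $H(v,-v)/12=(1-v^2)/2=SD(x;X)$, the depth extends simplicial depth. By (O3), along the sequences in P4a and P4b the larger of the two arguments of $H$ tends to $1$. As $H(1,w)=H(v,1)=0$, both properties hold.

By (O1) and (O2), properties P2, P3a and P3b follow once we show that $v\,\partial_vH\le0$ on $[-1,1]^2$. We have
\[
\partial_vH=-v\bigl\{2(1-w^3)(2+2v^2-w^2)+(1-w^2)(2+9v+3vw^2-5v^3)\bigr\}.
\]
Since $2(1-w^3)-(1-w^2)(2+w^2)=w^2(1-w)^2\ge0$, the expression in braces is at least $1-w^2$ times
\[
(2+w^2)(2+2v^2-w^2)+2+9v+3vw^2-5v^3 .
\]
This is concave in $w^2$. At $w^2=0$ it equals $6+9v+4v^2-5v^3$, and at $w^2=1$ it equals $5+12v+6v^2-5v^3$. Both are positive for $v\in[0,1]$.

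Let $v=-t$ with $t\in[0,1]$. The first is at least $6-9t+4t^2>0$. The second is $6(1-t)^2+5t^3-1$. It is positive because $6(1-t)^2>1$ for $t\le0.59$, and $5t^3>1$ for $t\ge0.59$. This proves the proposition, and the corollary follows from it and Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{frame}]
The $f_i$ are Lipschitz and positively homogeneous. Hence $\|\cdot\|_Y$ is finite, even, subadditive and homogeneous. By \eqref{lin}, the transformation replaces $f_i$ by $f_i\circ M^T$, which gives the second claim.

Let $W_j$ be the null space of the seminorm built from $f_1,\dots,f_j$, with $W_0=\R^p$. Condition on $Y_0,\dots,Y_{j-1}$, and suppose that $W_{j-1}$ contains some $v\ne0$. By continuity of $\X$, almost surely $f_j(v)\ne0=f_j(0)$, so $v\notin W_j$. The dimension therefore drops at each step until it reaches zero, and $W_p=\{0\}$.
\end{proof}

By Proposition \ref{frame}, we may use $(M^T)^{-1}U_i$ as the directions for $M\X+B$. By \eqref{lin},
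\begin{equation}\label{equi}
s_{MC+B}\bigl((M^T)^{-1}U_i,\alpha\bigr)=s_C(U_i,\alpha)+s_B\bigl((M^T)^{-1}U_i,\alpha\bigr),
\end{equation}
and likewise with $-U_i$. Also, $U_1,\dots,U_p$ are almost surely linearly independent on $\Omega_0$.

\begin{proof}[Proof of Theorem \ref{thmB}]
Each of the $p+2$ factors $1-\sigma_A^2$ is the mean of $1-\sgn(s_A-s_{\X'})\sgn(s_A-s_{\X''})$, for a new pair $\X',\X''$ of observations. Together with $Y_0,\dots,Y_p$, this makes $3p+5$ observations. Property P1 follows from \eqref{equi}, since the last term there cancels in each difference.

At the center, $\sigma_A=0$ and the depth is $\mathbb P(\Omega_0)=1$. This gives P2. Properties P3a and P3b follow from (O1) and (O2).

The vectors $U_0,\dots,U_p$ span $\R^p$ and add up to zero. So $\max_i\langle x,U_i\rangle$ is at least a positive multiple of $\|x\|$. By (O3), $\max_is_{A_n}(U_i,0)\to\infty$ almost surely, and the product in the definition tends to zero. Bounded convergence gives P4a and P4b.

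Finally, the direction of $U_1$ has a positive density on the sphere. If $D_{aB}(B;\X)=1$, it follows that $\sigma_B=0$ almost everywhere. When the medians are unique, $s_B=s_A$ almost everywhere, and so $B=A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
The definition uses $2p+2$ observations. By \eqref{equi}, replacing every set $C$ by $MC+B$ shifts all the vectors $\pi(C)$ by the same amount. This gives P1.

Membership in the simplex is decided by the signs of the $p+1$ determinants
\[
\det\bigl(\pi(\X_j)+\delta G_j-\pi(A)\bigr)_{j\ne i}.
\]
These are almost surely non-zero polynomials in $\delta$, so their signs are constant for small $\delta>0$. Hence, for continuous $\X$,
\begin{equation}\label{limit}
D_{aS}(A;\X)=\lim_{\delta\downarrow0}\E\,SD\bigl(\pi(A);\pi(\X)+\delta G\bigr),
\end{equation}
where $G$ is standard normal and the simplicial depth is computed conditionally on $\pi$.

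On points, $\pi$ is an invertible linear map. If $\I_{\{X\}}$ is continuous, then $X$ gives mass zero to hyperplanes, and the determinants are almost surely non-zero at $\delta=0$. So $D_{aS}(\I_{\{x\}};\I_{\{X\}})=SD(x;X)$.

Let $\X\in\HS$ have center $A$. Given $\pi$, the vector $\pi(\X)+\delta G$ has a density and is centrally symmetric about $\pi(A)$. Moreover $\pi((1-\lambda)A+\lambda B)=(1-\lambda)\pi(A)+\lambda\pi(B)$. Liu's theorem and \eqref{limit} give the value $2^{-p}$, P2 and P3a. Then P3b follows from (O2).

For P4a and P4b, write $\pi(A_n)_i=a_{n,i}+Vw_{n,i}$. Here $w_{n,i}$ is the length of the interval $\{\langle x,U_i\rangle:x\in(A_n)_0\}$, and $a_{n,i}$ belongs to that interval. By (O3), $\max_i(|a_{n,i}|+w_{n,i})\to\infty$ almost surely. For each fixed $t$, we have $\mathbb P(|a+Vw|\le t)\to0$ as $|a|+w\to\infty$. Hence $\|\pi(A_n)\|\to\infty$ in probability, and
\[
D_{aS}(A_n;\X)\le\mathbb P\bigl(\|\pi(A_n)\|\le\max_j\|\pi(\X_j)\|\bigr)\longrightarrow0 .\qedhere
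\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{patch}]
By \eqref{lin}, both $\HS$ and $\HF\setminus\HS$ are stable under $\X\mapsto M\X+B$. So $D$ is semilinear on $\HF$, by Theorems \ref{thmB} and \ref{thmS}.

If $\I_{\{X\}}\in\HF$, the support function of its center is odd in $u$, so the center is a point. By the Cram\'er--Wold theorem $X$ is centrally symmetric, and thus $\I_{\{X\}}\in\HS$. Hence $D=D_{aS}$ on points.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cons}]
Let $f(\mathbf u\mid Y)$ be the conditional density of $(U_1,\dots,U_p)$ on $\Omega_0$, and zero off $\Omega_0$. Let $f$ and $f_n$ be its means under $\X$ and $\mathfrak X_n$. Up to $O(1/n)$ in $L^1(d\mathbf u)$, the function $f_n$ is a $U$-statistic with mean $f$.

We use the strong law for $U$-statistics with integrable kernel \cite[Section 5.4]{Serfling} and Fubini's theorem. Almost surely, that $U$-statistic converges to $f$ at almost every $\mathbf u$, and its integral converges to $\mathbb P(\Omega_0)$. By Scheff\'e's lemma, $\|f_n-f\|_{L^1}\to0$ almost surely.

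Let $\Delta_n(u,\alpha)$ be the Kolmogorov distance between the empirical and true distributions of $s_\X(u,\alpha)$. The two versions of $1-\sigma_A(u,\alpha)^2$ differ by at most $4\Delta_n(u,\alpha)$, for every $A$. All factors in the definition lie in $[0,1]$. So, with $u_0=-(u_1+\dots+u_p)$, the supremum in the statement is at most
\[
\|f_n-f\|_{L^1}+4\int\Bigl(\int_0^1\Delta_n(u_1,\alpha)\,d\alpha+\sum_{i=0}^p\Delta_n(u_i,0)\Bigr)f(\mathbf u)\,d\mathbf u .
\]
The last integral tends to zero almost surely, by the Glivenko--Cantelli theorem, Fubini's theorem and bounded convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLM} Cascos, I., Li, Q. and Molchanov, I. (2021). Depth and outliers for samples of sets and random sets distributions. \emph{Aust. N. Z. J. Stat.} \textbf{63}, 55--82.

\bibitem{CM} Cascos, I. and Molchanov, I. (2017). Band depths based on multiple time instances. arXiv:1703.09269.

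\bibitem{CC14} Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. \emph{Ann. Inst. Statist. Math.} \textbf{66}, 303--324.

\bibitem{CC96} Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. \emph{Proc. Amer. Math. Soc.} \textbf{124}, 2539--2547.

\bibitem{CF} Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. \emph{J. Multivariate Anal.} \textbf{100}, 753--766.

\bibitem{GNT22} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2022). Statistical depth for fuzzy sets. \emph{Fuzzy Sets and Systems} \textbf{443}, 58--86.

\bibitem{GNT23} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2022). Simplicial depths for fuzzy random variables. arXiv:2207.12853. (Statements and numbering refer to this preprint.)

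\bibitem{GNT24} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2024). Projection depth and $L^r$-type depths for fuzzy random variables. \emph{Fuzzy Sets and Systems} \textbf{487}, 108991.

\bibitem{GNT26} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2026). On the continuity of the Tukey depth function for fuzzy data. arXiv:2609.18322.

\bibitem{KZ} Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{10}, 831--855.

\bibitem{Liu} Liu, R. Y. (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.} \textbf{18}, 405--414.

\bibitem{LPR} L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.} \textbf{104}, 718--734.

\bibitem{MS} Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} \textbf{70}, 583--601.

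\bibitem{PR} Puri, M. L. and Ralescu, D. A. (1986). Fuzzy random variables. \emph{J. Math. Anal. Appl.} \textbf{114}, 409--422.

\bibitem{Serfling} Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\bibitem{SMC} Staerman, G., Mozharovskyi, P. and Cl\'emen\c con, S. (2021). Affine-invariant integrated rank-weighted depth: definition, properties and finite sample analysis. arXiv:2106.11068.

\bibitem{Zadeh} Zadeh, L. A. (1965). Fuzzy sets. \emph{Information and Control} \textbf{8}, 338--353.

\bibitem{ZS} Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} \textbf{28}, 461--482.

\end{thebibliography}

\end{document}
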